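# The symmetry-breaking cascade of restricted Boltzmann machines with weakly correlated features

Claude

*Autonomous unpublished manuscript*

**Abstract.** Replica calculations predict that a restricted Boltzmann machine with two hidden units and a uniform prior learns correlated features in three stages, with the student's permutation symmetry breaking before the teacher's. We prove this scenario to leading order in the correlation. The proof covers any fixed number of binary hidden units, any noise level, and any weak pairwise correlations in the priors of the teacher and the student. The number of visible units tends to infinity first, the correlation then tends to zero, and the data size stays near the uncorrelated threshold. In this limit we obtain closed forms for the free energy, the overlap with the teacher and, for all but a vanishing fraction of data sizes, the singular values of the overlap between posterior samples. A spin-glass stage, in which the student has frozen more directions than it has learned, occurs exactly when the two correlation patterns have different spectra. For two units, a uniform prior and a small fixed correlation, we also prove that no estimator correlates with the difference of the teacher's features in the interior of this stage.

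## 1. Introduction

An unsupervised learner has to find features that carry no labels. In a restricted Boltzmann machine (RBM) [1], each feature is the receptive field of one hidden unit. The likelihood does not change when a receptive field is reversed or when two of them are exchanged, so learning requires these symmetries to break. The teacher–student setting makes this precise: one RBM generates $M=\alpha N$ samples of dimension $N$ at inverse temperature $\beta$, and a second RBM samples its weights from the posterior.

With one hidden unit, learning starts at $\alpha=\beta^{-4}$ [2, 3]. Hou, Wong and Huang [4] considered two correlated features and a student with a uniform prior, and found three transitions. At the first, spontaneous symmetry breaking (SSB), the student finds the common part of the features. At the second, permutation symmetry breaking of the student ($\mathrm{PSB_s}$), its two receptive fields separate. Only at the third ($\mathrm{PSB_t}$) does it distinguish the teacher's features. They asked whether this progression governs more general settings. It was later observed that the correct prior merges the last two transitions [5], and that similar sequences occur with more units [6]. These studies assume replica symmetry and locate the permutation transitions numerically.

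The second stage is caused by the wrong prior, and this is what makes it hard to prove. The rigorous theory of Bayes-optimal inference [7–9] does not apply. Mismatched inference has been solved for spherical priors [10] and for symmetric rank-one matrices [11, 12]. The RBM posterior, however, is a non-convex bipartite spin glass with vector spins and a planted signal, and it also lies outside the recent formula for non-convex models with centered Ising spins [13]. Rigorous results on RBM training [14] concern likelihood maximization rather than the posterior.

Here we solve the posterior near the point where all the transitions meet, that is, for weak correlations and $\alpha$ close to $\beta^{-4}$. No replica ansatz is used. Section 2 states the theorems, Section 3 reads off the phase diagram, and the appendices contain the proofs.

## 2. Model definition and method

### 2.1. Teacher and student

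Fix $\beta>0$ and the number $P\ge2$ of hidden units. The columns of $X\in\{\pm1\}^{N\times P}$ are the receptive fields, and the RBM is
$$
p(\sigma,h\mid X)\propto\exp\big(\beta\,\sigma^{\mathsf T}Xh/\sqrt N\big),\qquad \sigma\in\{\pm1\}^N,\ h\in\{\pm1\}^P .
$$
For a symmetric matrix $J$ with zero diagonal, let $\pi_J(x)\propto e^{x^{\mathsf T}Jx/2}$ on $\{\pm1\}^P$. Its covariance is $I+J+O(|J|^2)$. Throughout, $|\cdot|$ is the Frobenius norm and a dot is the entrywise inner product.

Fix two such matrices $A$ and $B$. The teacher $X_*$ has independent rows with law $\pi_{\varepsilon A}$. It produces $M=\lfloor\alpha N\rfloor$ independent visible samples, where
$$
\alpha\beta^4=1+2\varepsilon t,\qquad t\in\mathbb R .
$$
The student knows $\beta$ and $P$, but uses the prior $\pi_{\varepsilon B}$. The model of [4] is the case $P=2$, $A_{12}=1$, $B=0$, with feature correlation $q=\tanh\varepsilon$. The model of [5] has $B=A$.

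Let $Z$ be $2^{NM}$ times the probability that the student assigns to the data. For independent posterior samples $X$ and $X'$, the order parameters are the matrices
$$
T=X_*^{\mathsf T}X/N,\qquad Q=X^{\mathsf T}X'/N .
$$
The matrix $TT^{\mathsf T}$ and the singular values of $Q$ do not depend on the signs or labels of the student's units. No symmetry-breaking field is therefore needed.

### 2.2. Main theorems

Let $a_1\ge\dots\ge a_P$ be the eigenvalues of $A$, with orthonormal eigenvectors $e_k$. Let $b_1\ge\dots\ge b_P$ be those of $B$. Write $x^+=\max(x,0)$ and $\gamma=1+\beta^2$, and set
$$
\theta_k=t+\gamma a_k,\qquad \eta_k=t+\gamma b_k .
$$
These are the true and the assumed strength of mode $k$. Define
$$
\chi_k=\frac{(\eta_k+\theta_k^+)^+}{\gamma},\qquad m_k^2=\frac{2\theta_k^+\chi_k}{\gamma},\qquad f=\frac16\sum_k\chi_k^2\,(2\theta_k^+-\eta_k).\tag{1}
$$
We write $U\rightsquigarrow u$ if $\lim_{\varepsilon\to0}\limsup_{N\to\infty}\mathbb P(|U-u|>\delta)=0$ for every $\delta>0$.

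**Theorem 1.** *Fix $\beta$, $P$, $A$ and $B$.*

*(i) For each $t$ and all small $\varepsilon$, with probability tending to one as $N\to\infty$,*
$$
N^{-1}\log Z=\varepsilon^3f+O(\varepsilon^{13/4}).
$$

*(ii) For each $t$ and each eigenvalue $a$ of $A$, with eigenprojector $\Pi_a$,*
$$
\varepsilon^{-2}|\Pi_aT|^2\rightsquigarrow\sum_{k:\,a_k=a}m_k^2 .
$$
*If $a_k=a_l$ implies $b_k=b_l$, as holds for $B=0$ and for $B=A$, then $\varepsilon^{-2}TT^{\mathsf T}\rightsquigarrow\sum_km_k^2e_ke_k^{\mathsf T}$.*

*(iii) If $t$ is drawn uniformly from any bounded interval of positive length, the ordered singular values of $Q$ satisfy $\varepsilon^{-1}s_k(Q)-\chi_k\rightsquigarrow0$ for every $k$.*

Theorem 1 determines the overlaps up to $o(\varepsilon)$. In the two-unit model, the teacher's symmetry can be shown to survive exactly at a fixed correlation.

**Theorem 2.** *Consider the model of [4], with teacher features $\xi_*^1,\xi_*^2$. For every $\beta>0$ and $\delta\in(0,1)$ there is $q_0>0$ such that the following hold for each fixed $q\in(0,q_0)$.*

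*(a) If $\alpha\beta^4\le1+(2\gamma-\delta)q$, then $v\cdot(\xi_*^1-\xi_*^2)/N\to0$ in probability for every estimator $v\in[-1,1]^N$ computed from the data.*

*(b) If $\alpha\beta^4$ is drawn uniformly from $[1+\delta q,\,1+(2\gamma-\delta)q]$, then for large $N$, with probability at least $1-\delta$, both singular values of $Q$ exceed $\delta q/(4\gamma)$.*

### 2.3. Comparison with a spherical machine

We compare the RBM with a machine in which the weights and hidden activities lie on spheres. A spherical model orders by condensing on extreme eigenvectors [15], and with several columns the condensates pair with eigenvectors by rank [16]. The $k$th direction of the spherical student thus condenses on the $k$th principal component of the data, whether or not that component carries any signal. Appendix B derives (1) in this way.

To return to binary variables, we average over rotations of the noise. This device gives upper bounds [17] and high-temperature formulas [18] for other spin glasses. The cube and the sphere have the same entropy of Gram matrices through third order. A second-moment argument then shows that a fraction $e^{-CN\varepsilon^4}$ of the rotations attain the spherical free energy.

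As in [19], we use concentration of measure to reach a typical rotation. A direct estimate of the loss gives $N\varepsilon^3$, as large as the answer. The key step, in Appendix C, is that the gradient along rotations cancels to leading order. This reduces the loss to $N\varepsilon^{13/4}$.

## 3. Results and discussion

**Two hidden units.** In the symmetric solution of [4], $Q$ has singular values $q_1\pm r$ and $T$ has singular values $|T_1\pm\tau_1|$. Hence $\mathrm{PSB_s}$ is the onset of $\chi_2$, and $\mathrm{PSB_t}$ is the onset of $m_2$. Equation (1) gives the following phases.

| Range | $\gamma\chi_1$ | $\gamma\chi_2$ | Modes learned | Phase |
|---|---|---|---|---|
| $t<-\gamma/2$ | $0$ | $0$ | none | random guess |
| $-\gamma/2<t<0$ | $2t+\gamma$ | $0$ | sum | SSB |
| $0<t<\gamma$ | $2t+\gamma$ | $t$ | sum | $\mathrm{PSB_s}$ |
| $t>\gamma$ | $2t+\gamma$ | $2t-\gamma$ | sum and difference | $\mathrm{PSB_t}$ |

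To first order in $q$, the critical data sizes are
$$
\beta^4\alpha^{\rm SSB}=1-(1+\beta^2)q,\qquad \beta^4\alpha^{\rm PSB_s}=1,\qquad \beta^4\alpha^{\rm PSB_t}=1+2(1+\beta^2)q .
$$
The first agrees with the formula of [4]. The second says that the student separates its units when it would have had enough data to learn two independent features.

Theorem 2 shows what this separation means. The difference of the student's receptive fields has a macroscopic overlap with an independent posterior sample. Yet nothing computed from the data correlates with the difference of the teacher's features. The additional order is therefore spin-glass order.

**Any number of hidden units.** Call direction $k$ *frozen* if $\chi_k>0$, and mode $k$ *learned* if $m_k>0$. There are two cases.

- If $b_k>a_k$, direction $k$ freezes at $t=-\gamma b_k$, but mode $k$ is learned only at $t=-\gamma a_k$.
- If $b_k\le a_k$, both events occur at $t=-\gamma(a_k+b_k)/2$.

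Both $A$ and $B$ have trace zero. So the first case occurs for some $k$ *if and only if their spectra differ*.

For the uniform prior and any $A\ne0$, the three stages of [4] take a general form. The positive modes of $A$ are learned in turn, at $t=-\gamma a_k/2$. All remaining directions of the student freeze together at $t=0$. The negative modes are then learned in turn, at $t=\gamma|a_k|$.

For the correct prior, $\chi_k=m_k=2\theta_k^+/\gamma$. The spin-glass stage disappears, while the negative modes are learned at the same points as before. This proves, to first order, the two observations of [5] that the prior merges $\mathrm{PSB_s}$ with $\mathrm{PSB_t}$ and does not move $\mathrm{PSB_t}$.

**Generalization.** By (D.2), the mean log-likelihood of a fresh sample, relative to uniform guessing, is $\frac14\beta^4\varepsilon^2\sum_k(2m_k^2-\chi_k^2)$, with an error that is $o(\varepsilon^2)$ on average over $t$. A frozen direction whose mode has not been learned contributes a negative term, so it overfits.

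## 4. Summary

For weak correlations, we have proved the three-stage scenario of [4], located its transitions, and extended it to every fixed number of hidden units. The student's transitions and the teacher's transitions form two cascades, which coincide exactly when the assumed and true correlation patterns have the same spectrum.

Several questions remain. The theorems do not cover strong correlations. They do not say how the frozen directions are shared among individual units, or whether replica symmetry is broken at higher order in $\varepsilon$. The formula for $Q$ is proved for most data sizes, and we expect it to hold for all of them.

## Appendix A. Comparison of the cube with the sphere

In the appendices, $\varepsilon$ is small and fixed while $N\to\infty$. Constants $c,C$ do not depend on $\varepsilon$ or $N$, and are uniform for bounded $t$. A random quantity has *exponent at most $r$* if, for each $\delta>0$, it is at most $e^{N(r+\delta)}$ with probability tending to one. Lower bounds are defined in the same way. The *weight* of a set of configurations, or of pairs, is its contribution to the partition function, or to its square.

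### A.1. Reduction to Gaussian noise

Restore the hidden activities $H\in\{\pm1\}^{M\times P}$, and let $H_*$ be those of the teacher. Put
$$
R=X^{\mathsf T}X/N,\quad R_h=H^{\mathsf T}H/M,\quad T_h=H_*^{\mathsf T}H/M,\quad Q_h=H^{\mathsf T}H'/M .
$$
Given $(X,H)$, the entries of the $N\times M$ data matrix $Y$ are independent signs with means $\tanh w_{ia}$, where $w=\beta XH^{\mathsf T}/\sqrt N$. Expanding $\log\cosh$ shows that, up to a bounded factor, $Z$ is the uniform average over $(X,H)$ of $e^{N\psi+\mathcal H}$, with
$$
\mathcal H=\frac{\beta}{\sqrt N}\operatorname{tr}X^{\mathsf T}YH-\frac{N\alpha\beta^2}{2}R\cdot R_h,
$$
$$
\psi=\frac\varepsilon2B\cdot R-\log\mathbb E_xe^{\varepsilon x^{\mathsf T}Bx/2}+\alpha\Big[\frac{\beta^2}2R\cdot R_h-\log\mathbb E_xe^{\beta^2x^{\mathsf T}Rx/2}\Big].
$$
Here $x$ is uniform on $\{\pm1\}^P$, and $e^{N\psi}$ is, up to a bounded factor, the density of the student's prior on $(X,H)$.

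We may restrict the sum to
$$
|R-I|+|R_h-I|\le K_0\varepsilon\tag{A.1}
$$
for a large constant $K_0$. Indeed, if the teacher were drawn from the student's prior, a posterior sample would follow that prior. By Hoeffding's inequality, it would violate (A.1) with probability at most $Ce^{-cK_0^2\varepsilon^2N}$. On typical teachers, the true prior has density at most $e^{C\varepsilon^2N}$ with respect to the student's. So the probability remains exponentially small. From now on (A.1) is imposed.

Condition on $(X_*,H_*)$. The empirical laws of their rows converge to $\pi_{\varepsilon A}$ and to some $\pi_J$ with $J=\varepsilon\beta^2A+O(\varepsilon^2)$. We replace the data by
$$
Y=\frac\beta{\sqrt N}X_*(I+\varepsilon D)H_*^{\mathsf T}+W,\tag{A.2}
$$
where $W$ has independent standard Gaussian entries and, for now, $D=0$.

This replacement changes the log-weight of any nonempty set of configurations or pairs, chosen independently of the noise, by $o(N)$ in probability. This is Lindeberg's argument [20]. The $j$th derivative of the log-weight in one entry is $O(N^{-j/2})$ for $j\le3$. The means and variances of the entries agree up to $O(N^{-3/2})$ and $O(N^{-1})$. The expected log-weights therefore differ by $O(\sqrt N)$, and both have variance $O(N)$ by the Efron–Stein inequality.

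In Appendices A–C we use (A.2) with any symmetric $D$ such that $|D|\le1$. The $\theta_k$ then denote the ordered eigenvalues of $tI+\gamma A+2D$, and $f(D)$ is the resulting value of (1).

The *spherical machine* has the same factor $e^{N\psi+\mathcal H}$ and the same restriction (A.1). Its columns are uniform on the spheres of radii $\sqrt N$ and $\sqrt M$. Its partition function is $Z_{\rm sph}$.

### A.2. Entropy of Gram matrices

Take one or two matrices with independent columns, uniform on the cube or on the sphere. Let $I+E$ be the normalized Gram matrix of their columns together with those of $X_*$. Let $E_*$ be the teacher's block of $E$.

**Lemma 1.** *If $|E|=O(\rho)$ with $\varepsilon\le\rho$ small, the large deviation rate of $E$ is, for both the cube and the sphere,*
$$
\tfrac14(|E|^2-|E_*|^2)-\tfrac16(\operatorname{tr}E^3-\operatorname{tr}E_*^3)+O(\rho^4).
$$
*For any $E$ compatible with (A.1), both rates are at least $\frac12|S|^2+c|S|^4-C\varepsilon$, where $S$ is either $T$ or $Q$. The same statements hold for the hidden layer, with a factor $\alpha$.*

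*Proof.* On the sphere, the rate is $-\frac12\log\det(I+E)+\frac12\log\det(I+E_*)$, which has this expansion.

On the cube, the method of types gives the rate $\min_\nu\mathrm{KL}(\nu)-\mathrm{KL}(\pi_{\varepsilon A})$. Here KL is taken relative to the uniform law, and $\nu$ is a law of the joint row $z$ with teacher marginal $\pi_{\varepsilon A}$ and second moment $I+E$.

For $J$ with zero diagonal,
$$
\log\mathbb E\,e^{z^{\mathsf T}Jz/2}=\tfrac14|J|^2+\tfrac16\operatorname{tr}J^3+O(|J|^4).
$$
Its Legendre transform is $\frac14|E|^2-\frac16\operatorname{tr}E^3+O(|E|^4)$. This bounds $\mathrm{KL}(\nu)$ from below, and at $E_*$ it equals $\mathrm{KL}(\pi_{\varepsilon A})$. For the upper bound, take the density $1+\frac12z^{\mathsf T}Ez+g$, where $g=O(\varepsilon^2)$ is the part of degree at least four in the density of $\pi_{\varepsilon A}$. It meets the constraints. Since $g$ is orthogonal to the quadratic part, its KL has the same expansion.

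For the last bound, condition on the first matrix in $S$. A column of the second has a projection of normalized length $\ell$ on the span of the first with rate at least $\ell^2/2+\ell^4/12$. On the sphere, the rate is $-\frac12\log(1-\ell^2)$. On the cube, a sign with mean $m$ costs at least $m^2/2+m^4/12$, and Bessel's inequality gives $\mathbb Em^2\ge\ell^2$. Finally, the sum of $\ell^2$ over the columns is at least $(1-C\varepsilon)|S|^2$. ∎

Let $\mathcal O=SO(N-P)\times SO(M-P)$ be the group of pairs of rotations that fix the columns of $X_*$ and $H_*$. It acts by $Y\mapsto O_1YO_2^{\mathsf T}$ and preserves the law of $Y$. Write $\mathbb E_{\mathcal O}$ for the Haar average.

**Lemma 2.** *Consider a set of configurations or pairs defined by conditions on the Gram matrices, on which all off-diagonal entries are $O(\rho)$. Its $\mathbb E_{\mathcal O}$-averaged cube weight and its spherical weight bound each other up to a factor $e^{CN\rho^4}$, after an arbitrarily small enlargement of the set.*

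*Proof.* The group acts transitively on real configurations with given Gram matrices. So the rotation average of the Boltzmann factor depends only on these matrices. Its logarithm is $CN$-Lipschitz in them, because $\|Y\|_{\rm op}\le C\sqrt N$ with high probability. Cover the set by small cells and apply Lemma 1 to each. ∎

Such enlargements are harmless below, and we do not mention them again.

### A.3. Annealed bounds

We have $\mathbb E_We^{\mathcal H}=\exp\big(N\alpha\beta^2\,T\cdot(I+\varepsilon D)T_h+O(1)\big)$. For a pair there is the further factor $\exp(N\alpha\beta^2Q\cdot Q_h)$. Note that $\alpha\beta^2=\sqrt\alpha+O(\varepsilon)$.

Suppose that all overlaps are $O(\rho)$. By Lemma 1, the mean weight of configurations with given Gram matrices has exponent
$$
-\tfrac14|R-I-\varepsilon B|^2-\tfrac\alpha4|R_h-I-\beta^2(R-I)|^2-\tfrac12|T-\sqrt\alpha\,T_h|^2+O(\rho^3).\tag{A.3}
$$
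For a pair, the exponent is the sum of two such expressions and
$$
-\tfrac12|Q-\sqrt\alpha\,Q_h|^2 .\tag{A.4}
$$
Fix a small $\rho_0$. By the last bound of Lemma 1, the mean weight of $\{|T|+|T_h|\ge\rho_0\}$ has exponent at most
$$
C\varepsilon-c\rho_0^4.\tag{A.5}
$$
The same holds for pairs with teacher overlaps $O(\varepsilon)$ and $|Q|+|Q_h|\ge\rho_0$. All these bounds hold for both machines. By Markov's inequality, they bound the weights and their rotation averages.

## Appendix B. Solution of the spherical machine

In this appendix we fix $R$ and $R_h$ satisfying (A.1), and omit the factor $e^{N\psi}$. Whiten $X$ and $H$, and take a singular value decomposition of $\beta R^{1/2}R_h^{1/2}$. We obtain uniform *frames*, meaning $X^{\mathsf T}X=NI$ and $H^{\mathsf T}H=MI$, with columns $x_k,h_k$ and
$$
\mathcal H=\sum_k\Big(d_k\,x_k^{\mathsf T}Yh_k/\sqrt N-N\alpha d_k^2/2\Big).
$$
Here we define the strengths by $\sqrt\alpha\,d_k^2=1+\varepsilon\eta_k$, in decreasing order. They are bounded. They agree with those of Section 2.2 up to $O(\sqrt\varepsilon)$ when
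$$
R=I+\varepsilon B+O(\varepsilon^{3/2}),\qquad R_h=I+\varepsilon\beta^2B+O(\varepsilon^{3/2}).\tag{B.1}
$$
Whitening changes the singular values of $Q$ by a factor $1+O(\varepsilon)$.

We use the following facts on the singular values $s_j$ of $Y/\sqrt N$ [21]. Their empirical law converges to the Marchenko–Pastur law, which has a square-root upper edge at $s_+=1+\sqrt\alpha$. Write the signal in (A.2) as $\sum_j d_{*j}x_{*j}h_{*j}^{\mathsf T}/\sqrt N$ with frames. Then $s_{P+1}\to s_+$, and for $j\le P$,
$$
s_j^2\to s_+^2+\frac{\big((\sqrt\alpha\,d_{*j}^2-1)^+\big)^2}{d_{*j}^2}=s_+^2+\frac{\varepsilon^2(\theta_j^+)^2}{\beta^2}+O(\varepsilon^3).\tag{B.2}
$$

### B.1. Gaussian representation

For $0<u<1$, put $\bar d^2=(1-u)/\sqrt\alpha$. Let $\mathcal N_u$ be the standard Gaussian law of $(x,h)\in\mathbb R^N\times\mathbb R^M$, tilted by
$$
\exp\big(\bar d\,x^{\mathsf T}Yh/\sqrt N-\alpha\bar d^2|x|^2/2-\bar d^2|h|^2/2\big).
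$$
We have the identity
$$
(1+\alpha d^2)(1+d^2)=d^2s_+^2+(1-\sqrt\alpha\,d^2)^2.\tag{B.3}
$$
It shows that, in the left singular basis, the coordinates of $x$ are independent with variances
$$
v_j=\frac{1+\bar d^2}{u^2+\bar d^2(s_+^2-s_j^2)} .\tag{B.4}
$$
For $h$, the numerator is $1+\alpha\bar d^2$. Thus $\mathcal N_u$ exists for $u\ge C\varepsilon$. It exists for all $u>0$ if the top $P$ singular pairs are deleted, and we call this deleted model the *bulk*.

The Stieltjes transform of $YY^{\mathsf T}/N$ solves $z=1/m+\alpha/(1-m)$ in the limit. At $z=(1+\alpha\bar d^2)(1+\bar d^2)/\bar d^2$, it equals $\bar d^2/(1+\bar d^2)$. Hence $|x|^2/N\to1$ under $\mathcal N_u$. Gaussian integration by parts then gives $x^{\mathsf T}Yh/N^{3/2}\to\alpha\bar d$ and $|h|^2/M\to1$. Differentiating in $\bar d$ shows that the normalizing constant of the tilt is $e^{-N\alpha\bar d^2/2+o(N)}$.

For column $k$, choose $u_k\ge-\varepsilon\eta_k$ such that $\mathcal N_{u_k}$ exists. Define $y_k\ge0$ and $y_k'=y_k/\sqrt\alpha$ by
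$$
(1+y_k)(1+y_k')=\frac{1+\varepsilon\eta_k}{1-u_k},\qquad\text{so that}\qquad\gamma y_k=\varepsilon\eta_k+u_k+O((\varepsilon+u_k)^2).
$$

**Lemma 3.** *At the level of exponents, the weight of a set of frames is $e^{N\sum_k\varphi_k}$ times the probability, under $\bigotimes_k\mathcal N_{u_k}$, that the vectors $x_k/\sqrt{1+y_k}$ and $h_k/\sqrt{1+y_k'}$ are close to a frame in the set. Here*
$$
\varphi_k=\tfrac12u_ky_k^2-\tfrac\gamma6y_k^3+O((\varepsilon+u_k)^4),
$$
*and $\varphi_k=0$ if $y_k=0$. "Close" means within $\delta\sqrt N$, with $\delta\to0$ after $N\to\infty$.*

*Proof.* Given their Gram matrices, standard Gaussian vectors form rescaled uniform frames. The Gram matrices in question cost
$$
\tfrac12\big(y-\log(1+y)\big)+\tfrac\alpha2\big(y'-\log(1+y')\big)
$$
per column. The rescaling turns $\bar d$ into $d_k$. The quadratic terms of the tilt, its normalization and the term $-\alpha d_k^2/2$ add up to $-\alpha\bar d^2yy'/2$. The sum of these two contributions is $\varphi_k$. ∎

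Two consequences for the bulk are needed. If all $\eta_k<0$, take $u_k=-\varepsilon\eta_k$. The probability in Lemma 3 then tends to one, so the bulk has exponent exactly $0$. In general, take
$$
u_k=\varepsilon\max(w,-\eta_k)\tag{B.5}
$$
with $w>0$ small. This gives
$$
\sum_k\varphi_k\le-\frac{\varepsilon^3}{6\gamma^2}\sum_k(\eta_k^+)^3+Cw\varepsilon^3+C\varepsilon^4.\tag{B.6}
$$

Let $G$ and $G_h$ be the $P\times P$ matrices of coordinates of $X/\sqrt N$ and $H/\sqrt M$ on the top $P$ singular vectors.

**Lemma 4.** *Fix $c_1>0$. For $C\varepsilon\le\rho\le2\rho_0$, each of the sets*
$$
\{T\cdot T_h\ge c_1\rho^2\},\qquad\{|Q|\ge c_1\rho\},\qquad\{|G|^2+|G_h|^2\ge\rho\}
$$
*has weight with exponent at most $-c\rho^3$. The constants depend on $c_1$.*

*Proof.* Let $u=c'\rho$ with $c'$ small.

For the first set, add $u\beta X_*H_*^{\mathsf T}/\sqrt N$ to $Y$. This adds $Nu\alpha\beta^2T\cdot T_h$ to $\mathcal H$. By (B.2), Lemma 3 applies to the new matrix with $u_k=Cu$, and bounds its total exponent by $Cu^3$. So the first set has exponent at most $Cu^3-cu\rho^2$.

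For the other two sets, take $u_k=u$. By (B.4) and the square-root edge, $\max_jv_j\le C/u^2$ and $\sum_jv_j^2\le CN/u$. Bernstein's inequality bounds both Gaussian probabilities by $Ce^{-cNu^2\rho}$. The exponents are therefore at most $Cu^3-cu^2\rho$. ∎

### B.2. The condensate

**Proposition 5.** *Assume (B.1). The total weight of the frames has exponent $\varepsilon^3f(D)+O(\varepsilon^{7/2})$. Moreover, for $D=0$ and each $\zeta>0$, there is $\zeta'>0$ such that, for small $\varepsilon$, the pairs violating*
$$
\sum_{k\le j}s_k(Q)\le\varepsilon\sum_{k\le j}\chi_k+\zeta\varepsilon\qquad(1\le j\le P)\tag{B.7}
$$
*have exponent at most $\varepsilon^3(2f-\zeta')$.*

*Proof.* **Expansion.** Put $\Gamma=G^{\mathsf T}G$ and $\Gamma_h=G_h^{\mathsf T}G_h$. By Lemma 4, we may assume that both are $O(\varepsilon)$. Let $\Delta$, $\eta$ and $\Theta$ be the diagonal matrices with entries $d_k$, $\eta_k$ and $\theta_k^+$.

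The entropy of $(G,G_h)$ is $\frac12\log\det(I-\Gamma)+\frac\alpha2\log\det(I-\Gamma_h)$. Given $(G,G_h)$, the other coordinates form a bulk model with coupling matrix
$$
\tilde\Delta=(I-\Gamma)^{1/2}\Delta(I-\Gamma_h)^{1/2}.
$$
Add the entropy, the energy of the top coordinates, and the change of normalization $\frac\alpha2(|\tilde\Delta|^2-|\Delta|^2)$. With $\lambda_k=1+\alpha d_k^2$ and $\mu_k=1+d_k^2$, the total exponent is the bulk exponent plus
$$
\begin{aligned}
&\sum_{j,k}\Big[\sqrt\alpha\,d_ks_jG_{jk}G_{h,jk}-\tfrac12\lambda_kG_{jk}^2-\tfrac\alpha2\mu_kG_{h,jk}^2\Big]\\
&-\tfrac14|\Gamma-\sqrt\alpha\,\Gamma_h|^2+\tfrac{\sqrt\alpha}2\operatorname{tr}\big[\Gamma(\sqrt\alpha\,\Delta\Gamma_h\Delta-\Gamma_h)\big]-\tfrac16\operatorname{tr}(\Gamma^3+\alpha\Gamma_h^3)+O(\varepsilon^4).
\end{aligned}
$$

Let $F_{jk}=\sqrt{\lambda_k}\,G_{jk}-\sqrt{\alpha\mu_k}\,G_{h,jk}$. Since $\lambda_k/\mu_k=\sqrt\alpha+O(\varepsilon)$, we have $\sqrt\alpha\,\Gamma_h=\Gamma+O(\varepsilon^2+\sqrt\varepsilon|F|)$. The next three formulas hold up to $O(\varepsilon^4+\varepsilon^{5/2}|F|)$.

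- By (B.2) and (B.3), the first line is $-\frac12|F|^2+\frac{\varepsilon^2}{2\gamma}\big[\operatorname{tr}G^{\mathsf T}\Theta^2G-\operatorname{tr}\eta^2\Gamma\big]$.
- The two traces in the second line give $\frac\varepsilon2\operatorname{tr}\eta\Gamma^2-\frac\gamma6\operatorname{tr}\Gamma^3$.
- We have $\sqrt\alpha\,\tilde\Delta\tilde\Delta^{\mathsf T}=I+\varepsilon\eta-\Gamma-\Gamma_h+O(\varepsilon^2)$. So (B.6), with $w\to0$, bounds the bulk exponent by $-\operatorname{tr}((\varepsilon\eta-\gamma\Gamma)^+)^3/(6\gamma^2)$.

Rescale by $G=\sqrt{\varepsilon/\gamma}\,\hat G$ and put $\hat\Gamma=\hat G^{\mathsf T}\hat G$. The exponent is at most
$$
\frac{\varepsilon^3}{\gamma^2}\mathcal J(\hat G)-\tfrac14|F|^2+O(\varepsilon^4),\qquad
\mathcal J=\tfrac12\operatorname{tr}\hat G^{\mathsf T}\Theta^2\hat G-\tfrac16\operatorname{tr}\eta^3-\tfrac16\operatorname{tr}\big((\hat\Gamma-\eta)^+\big)^3.\tag{B.8}
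$$
There is equality up to $O(\varepsilon^4)$ if $F=0$ and all the bulk strengths are negative.

**Maximization.** Let $z_1\ge\dots\ge z_P$ be the eigenvalues of
$$
\bar\Gamma=\hat\Gamma+(\eta-\hat\Gamma)^+=\eta+(\hat\Gamma-\eta)^+ .
$$
This matrix dominates both $\hat\Gamma$ and $\eta$, so $z_k\ge\eta_k^+$. The inequalities of von Neumann and Lidskii [22] give
$$
\mathcal J\le\sum_k\Big[\tfrac12(\theta_k^+)^2z_k-\tfrac16\eta_k^3-\tfrac16(z_k-\eta_k)^3\Big].
$$
On $z_k\ge\eta_k^+$, each term is strictly concave, with its maximum at $z_k=\gamma\chi_k$. The sum of the maxima is $\gamma^2f(D)$, up to the error $O(\sqrt\varepsilon)$ in $\eta$.

For the lower bound, take $F=0$ and $\hat G$ diagonal, with $\hat\Gamma_{kk}=(\eta_k+\theta_k^+)^++\sqrt\varepsilon$. The bulk strengths are then negative, so (B.8) is attained. This proves the first claim.

**Pairs.** By (B.8) and strict concavity, we can discard pairs of total exponent $\varepsilon^3(2f-\zeta')$ and assume the following for both members: $F=O(\varepsilon^{3/2})$, and each $z_k$ is as close to $\gamma\chi_k$ as we wish.

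Apply Lemma 3 to the two bulk models with the choice (B.5). For small $\omega>0$, let $\Pi$ project onto the bulk singular vectors with $s_j^2>s_+^2-\varepsilon^2\omega^2$. By (B.4), $\mathbb E|\Pi x_k|^2\le CN\varepsilon\omega$. Outside this window, $v_j\le C/(\varepsilon\omega)^2$ and $\sum v_j^2\le CN/(\varepsilon\omega)$.

By Bernstein's inequality, all inner products among the vectors $(I-\Pi)x_k$ and $(I-\Pi)x_k'$ lie within $N\varepsilon\omega$ of their means, except with probability $Ce^{-cN\varepsilon^3\omega^3}$. Take $w$ to be a small multiple of $\omega^3$. By (B.6), the exceptional pairs then have exponent at most $\varepsilon^3(2f-c\omega^3)$.

Consider the remaining pairs. In Lemma 3 the Gaussian vectors have normalized Gram matrix $\operatorname{diag}(1+y_k)$. Their parts outside the window account for $I+O(\varepsilon\omega)$. Their parts inside therefore have Gram matrix $\operatorname{diag}(y_k)+O(\varepsilon\omega)$. In the original column basis, this is $\frac\varepsilon\gamma(\eta-\hat\Gamma)^++O(\varepsilon\omega)$.

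Let $U$ be the projection of $X/\sqrt N$ onto the window and the top $P$ vectors together, and define $U'$ likewise. We have shown that
$$
U^{\mathsf T}U=\frac\varepsilon\gamma\bar\Gamma+O(\varepsilon\omega),\qquad Q=U^{\mathsf T}U'+O(\varepsilon\omega).
$$
Horn's inequality $\sum_{k\le j}s_k(U^{\mathsf T}U')\le\sum_{k\le j}s_k(U)s_k(U')$ [22] now gives (B.7). ∎

We finally restore the integration over $R$ and $R_h$. On the cube, their prior has exponent at most $0$, with equality at its typical value, which satisfies (B.1). By Lemma 1, the same is true on the sphere up to $O(\varepsilon^4)$. Hence Lemma 4 remains valid, and so does Proposition 5 when the integration is over (B.1).

## Appendix C. Derivation of the free energy for binary weights

Call a configuration *regular* if $|T|\le K\varepsilon$ and the three matrices
$$
T-\sqrt\alpha\,T_h,\qquad R-I-\varepsilon B,\qquad R_h-I-\varepsilon\beta^2B
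$$
have norms at most $K\varepsilon^{3/2}$. Define the residuals
$$
V=\frac{YH}{\sqrt N}-(\alpha\beta+\beta^{-1})X,\qquad V_h=\frac{Y^{\mathsf T}X}{\sqrt N}-(\beta+\beta^{-1})H .
$$
Call a pair of regular configurations *good* if $|Q|\le K'\varepsilon$ and the three matrices
$$
Q-\sqrt\alpha\,Q_h,\qquad V^{\mathsf T}V'/N,\qquad V_h^{\mathsf T}V_h'/M
$$
have norms at most $K'\varepsilon^{3/2}$.

**Lemma 6.** *For every $L$ there are $K$ and $K'$ such that the irregular configurations, and the pairs of regular configurations that are not good, have exponent at most $-L\varepsilon^3$. This holds for both machines, and also after averaging over $\mathcal O$.*

*Proof.* Split the configurations according to the size of $\rho=\varepsilon+|T|+|T_h|$. By (A.5), we may assume $\rho\le2\rho_0$.

Suppose that $\rho$ exceeds a large multiple of $\varepsilon$. If $T\cdot T_h<c_1\rho^2$ with $c_1$ small, then (A.3) is at most $-c\rho^2$. Otherwise, Lemmas 2 and 4 give the exponent $-c\rho^3+C\rho^4\le-c\rho^3/2$. We may therefore assume $\rho=O(\varepsilon)$, and (A.3) then enforces regularity.

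For pairs, put $\rho=\varepsilon+|Q|+|Q_h|$ and argue in the same way. Use (A.4) if $|Q|<c_1\rho$, and Lemmas 2 and 4 otherwise. This gives the conditions on $Q$ and $Q_h$.

It remains to treat the residuals. The remaining pairs have total mean weight at most $e^{CN\varepsilon^3}$. Fix one of them, and tilt the law of $W$ by its Boltzmann factor. This adds $\beta(XH^{\mathsf T}+X'H'^{\mathsf T})/\sqrt N$ to $Y$. With a standard Gaussian matrix $\tilde W$,
$$
V=X\big[\alpha\beta(R_h-I)-\beta^{-1}I\big]+\alpha\beta X'Q_h^{\mathsf T}+\alpha\beta X_*(I+\varepsilon D)T_h+\tilde WH/\sqrt N .
$$
There are similar formulas for $V'$, $V_h$ and $V_h'$. The tilted means are
$$
\begin{aligned}
\mathbb E\,V^{\mathsf T}V'/N&=\beta^{-2}Q-2\alpha Q_h+\alpha Q_h+O(\varepsilon^2),\\
\mathbb E\,V_h^{\mathsf T}V_h'/M&=\beta^{-2}Q_h-2Q+Q+O(\varepsilon^2).
\end{aligned}
$$
Since $\beta^{-2}=\sqrt\alpha+O(\varepsilon)$ and $Q=\sqrt\alpha\,Q_h+O(\varepsilon^{3/2})$, the terms of order $\varepsilon$ cancel. Both means are $O(\varepsilon^{3/2})$.

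By Bernstein's inequality, a deviation $x\le1$ from these means has probability at most $Ce^{-cNx^2}$. Take $x$ to be a large multiple of $\varepsilon^{3/2}$. ∎

**Proposition 7.** *The weight $Z_{\rm reg}$ of the regular cube configurations has exponent $\varepsilon^3f(D)+O(\varepsilon^{13/4})$.*

*Proof.* Choose $L>2\sup|f(D)|+3$. Proposition 5 and Lemma 6 show that $Z_{\rm sph}$ has exponent $\varepsilon^3f(D)+O(\varepsilon^{7/2})$ and is carried by regular configurations. Lemmas 2 and 6 give, with high probability,
$$
\mathbb E_{\mathcal O}Z_{\rm reg}\ge e^{-CN\varepsilon^4}Z_{\rm sph},\qquad \mathbb E_{\mathcal O}Z_{\rm reg}^2\le e^{CN\varepsilon^4}Z_{\rm sph}^2 .
$$
Markov's inequality gives the upper bound.

For the lower bound, let $\mathcal A\subset\mathcal O$ be the set of rotations for which $Z_{\rm reg}\ge\frac12\mathbb E_{\mathcal O}Z_{\rm reg}$ and the pairs that are not good have weight at most $e^{-N(L-1)\varepsilon^3}$. By the Paley–Zygmund inequality, the first condition has Haar probability at least $e^{-CN\varepsilon^4}$. The second fails with probability at most $e^{-N\varepsilon^3/2}$, which is much smaller. So $\mathcal A$ has measure at least $e^{-CN\varepsilon^4}$. On $\mathcal A$, the Gibbs measure $\langle\cdot\rangle$ of $Z_{\rm reg}$ gives exponentially small mass to pairs that are not good.

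A function on $\mathcal O$ that is $1$-Lipschitz in Frobenius distance deviates from its mean by $x$ with probability at most $2e^{-cNx^2}$ [23]. Hence, with high probability, a Haar rotation lies within $C\varepsilon^2$ of $\mathcal A$. The corresponding matrix has the form
$$
\tilde Y=(I+\Omega_1)Y(I+\Omega_2)^{\mathsf T},\qquad|\Omega_i|\le C\varepsilon^2,
$$
where $Y$ now comes from $\mathcal A$ and the $I+\Omega_i$ are orthogonal. Jensen's inequality gives
$$
\log Z_{\rm reg}(\tilde Y)\ge\log Z_{\rm reg}(Y)+\frac\beta{\sqrt N}\big\langle\operatorname{tr}X^{\mathsf T}(\Omega_1Y+Y\Omega_2^{\mathsf T}+\Omega_1Y\Omega_2^{\mathsf T})H\big\rangle .
$$
The third term is $O(N\varepsilon^4)$. In the first, write $YH/\sqrt N$ as $V$ plus a multiple of $X$. By orthogonality, $\operatorname{tr}X^{\mathsf T}\Omega_1X=-\frac12|\Omega_1X|^2=O(N\varepsilon^4)$. For the residual,
$$
\big|\langle\operatorname{tr}X^{\mathsf T}\Omega_1V\rangle\big|\le|\Omega_1|\,\big|\langle XV^{\mathsf T}\rangle\big|=|\Omega_1|\,\big\langle(X^{\mathsf T}X')\cdot(V^{\mathsf T}V')\big\rangle^{1/2}\le C\varepsilon^2\cdot N\varepsilon^{5/4}.
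$$
The second term is treated in the same way, using $V_h$. The total loss is $O(N\varepsilon^{13/4})$. A Haar rotation preserves the law of the data, so the lower bound follows. ∎

At $D=0$, Proposition 7, Lemma 6 and Appendix A.1 prove Theorem 1(i). They also show, for the original binary data, that $T$, $Q$ and $R-I$ are $O(\varepsilon)$ with probability tending to one.

## Appendix D. Derivation of the overlaps

The expression $f$ in (1) is continuously differentiable in each $\theta_k$ and $\eta_k$, with
$$
\frac{\partial f}{\partial\theta_k}=\frac{m_k^2}2,\qquad\frac{\partial f}{\partial\eta_k}=\frac{m_k^2-\chi_k^2}2 .\tag{D.1}
$$

**Proof of Theorem 1(ii).** On regular configurations, the matrix $D$ adds
$$
N\alpha\beta^2\varepsilon\,T\cdot DT_h=N\varepsilon\,D\cdot TT^{\mathsf T}+O(N\varepsilon^{7/2})
$$
to $\mathcal H$. By Proposition 7, $\langle\exp(N\varepsilon\,D\cdot TT^{\mathsf T})\rangle$ has exponent $\varepsilon^3(f(D)-f(0))+o(\varepsilon^3)$. Suppose that $s\mapsto f(sD)$ is differentiable at $0$. Chernoff's bound then shows that $\varepsilon^{-2}D\cdot TT^{\mathsf T}$ converges to the derivative. The exceptional set has a strictly smaller exponent, so the conclusion transfers to binary data by Appendix A.1.

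If $D$ is a multiple of $\Pi_a$, a whole group of equal $\theta_k$ moves together. The derivative then exists, and (D.1) gives the first claim. If $\eta_k$ is constant on each such group, first-order perturbation theory gives the derivative $\sum_km_k^2\,e_k^{\mathsf T}De_k$ for every $D$. This is the second claim. ∎

**Proof of Theorem 1(iii).** By Propositions 5 and 7, Lemma 2 and Appendix A.1, inequality (B.7) holds for the original posterior with probability tending to one. We obtain a matching lower bound on $|Q|^2$ by adding one sample.

Let $L_X(\sigma)=2^Np(\sigma\mid X)$ and $\ell=\langle L_X\rangle$, where the brackets now denote the full posterior. Both are bounded below by a positive constant. With $\mathbb E_\sigma$ the uniform average,
$$
\mathbb E\log Z_{M+1}-\mathbb E\log Z_M=\mathbb E\,\mathbb E_\sigma[L_{X_*}\log\ell].
$$
Given the hidden vector, the visible units are independent. Hence, for any $X^0,\dots,X^n$ with mutual overlaps $Q^{ij}$,
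$$
\mathbb E_\sigma\prod_iL_{X^i}=\mathbb E\exp\Big(\beta^2\sum_{i<j}(h^i)^{\mathsf T}Q^{ij}h^j\Big)+O(1/N),
$$
where the $h^i\sim p(h\mid X^i)$ are independent and symmetric.

Take $X^0=X_*$ and expand the exponential in multigraphs. In $\mathbb E_\sigma[L_{X_*}\prod_{i=1}^n(L_{X^i}-1)]$, each of the vertices $1,\dots,n$ must have positive even degree. Every term thus has at least $n$ edges, and each edge is $O(\varepsilon)$. Also, each $h^i$ has covariance $I+O(\varepsilon)$. As $N\to\infty$, the mean of $L_{X_*}(\ell-1)^n$ is therefore

- $\frac12\beta^4\,\mathbb E|T|^2+O(\varepsilon^3)$ for $n=1$;
- $\frac12\beta^4\,\mathbb E|Q|^2+O(\varepsilon^3)$ for $n=2$;
- $O(\varepsilon^4)$ for $n=4$.

Expand $\log\ell$ to second order and bound the remainder by Hölder's inequality. This gives
$$
\mathbb E\log Z_{M+1}-\mathbb E\log Z_M=\frac{\beta^4}4\,\mathbb E\big[2|T|^2-|Q|^2\big]+O(\varepsilon^3).\tag{D.2}
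$$

Sum (D.2) over the values of $M$ that correspond to the chosen interval of $t$, using $d\alpha=2\varepsilon\beta^{-4}dt$. Part (i) applies to the expectation, since $|\log Z|\le C\sqrt N\|Y\|_{\rm op}+CN$ makes $N^{-1}\log Z$ uniformly integrable. By (D.1), $df/dt=\sum_k(m_k^2-\chi_k^2/2)$. Part (ii) and dominated convergence now give
$$
\int\Big(\sum_k\chi_k^2-\varepsilon^{-2}\,\mathbb E|Q|^2\Big)dt\to0\tag{D.3}
$$
as $N\to\infty$ and then $\varepsilon\to0$.

Put $x_k=s_k(Q)/\varepsilon$. These numbers are decreasing in $k$, and bounded with high probability. Summation by parts and (B.7) give $\sum_kx_k(\chi_k-x_k)\ge-C\zeta$. Therefore
$$
\sum_k(\chi_k-x_k)^2\le\sum_k\chi_k^2-\sum_kx_k^2+2C\zeta .
$$
Average over $t$, use (D.3), and let $\zeta\to0$. ∎

Theorem 2(b) follows, because $\chi_1\ge\chi_2=t/\gamma$ for $0<t<\gamma$.

## Appendix E. Exact preservation of the teacher's symmetry

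We prove Theorem 2(a). An estimator may ignore samples, so it suffices to take $\alpha\beta^4=1+(2\gamma-\delta)q$.

The teacher's empirical correlation is $q+O(N^{-1/2})$. So the law of $(X_*,H_*)$ has bounded relative entropy with respect to the product law in which the rows are symmetric sign pairs with correlations $q$ and $q_h=\tanh(\beta^2q)$. Events of vanishing probability under the product law also have vanishing probability under the true law. We may therefore work with the product law and its Bayes-optimal posterior.

For a weight row $x$ observed through $\Lambda^{1/2}x+z$, with $z$ standard Gaussian, let $\Phi(\Lambda)$ be the second-moment matrix of the posterior mean. Define $\Phi_h$ in the same way for a hidden row.

We use one known result: Theorems 1.1 and 1.3 of [9], which build on [7, 8], applied to the matrix with rows $(x_i,0)$ and $(0,h_a)$. Add such side channels, with positive definite strengths $\Lambda$ and $\Lambda_h$, to the Gaussian model (A.2) with $D=0$. For almost every $(\Lambda,\Lambda_h)$, the mean posterior overlaps converge to the maximizer of the replica-symmetric formula. In particular, the limits solve
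$$
Q=\Phi(\Lambda+\alpha\beta^2Q_h),\qquad Q_h=\Phi_h(\Lambda_h+\beta^2Q).\tag{E.1}
$$

**Solutions without side channels.** Use the coordinates $x_\pm=(x^1\pm x^2)/\sqrt2$. We claim that $Q_{--}=0$ for every solution of (E.1) with $\Lambda=\Lambda_h=0$.

Both maps are monotone and commute with the exchange of units. Iterating them from the prior covariances therefore gives a largest solution, and it is diagonal in these coordinates. It suffices to treat this solution.

It tends to zero with $q$. Indeed, any limit point solves (E.1) with uniform priors and $\alpha\beta^4=1$. For uniform priors, revealing the other unit gives, in the original coordinates,
$$
\Phi(\Lambda)_{jj}\le\mathbb E\tanh\big(\Lambda_{jj}+\sqrt{\Lambda_{jj}}\,z\big)<\Lambda_{jj}\qquad\text{if }\Lambda_{jj}>0 .
$$
Taking traces excludes a nonzero solution.

Next let $\Lambda=\operatorname{diag}(\lambda_+,\lambda_-)$ be small. By symmetry, $\Phi_{\pm\pm}=0$ when $\lambda_\pm=0$. The derivative of $\Phi_{\pm\pm}$ in $\lambda_\pm$ is the mean square of the posterior variance of $x_\pm$. This variance has mean $1\pm q-\Phi_{\pm\pm}$. Its standard deviation is $O(|\Lambda|)$, because the prior has no third cumulants. Integrating gives
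$$
\Phi_{\pm\pm}(\Lambda)\le(1\pm q)^2\lambda_\pm\big(1-c\lambda_\pm+C|\Lambda|^2\big).
$$
The same bound holds for $\Phi_h$, with $q_h$ in place of $q$. Thus
$$
Q_{\pm\pm}\le\alpha\beta^4(1\pm q)^2(1\pm q_h)^2\,Q_{\pm\pm}\big(1-cQ_{\pm\pm}+C|Q|^2\big).
$$
Applied to the larger entry, this gives $|Q|=O(q)$. Applied to the minus entry, it then gives $Q_{--}\le(1-\delta q+O(q^2))\,Q_{--}$. This proves the claim.

**Estimators.** Let $\xi_-=(\xi_*^1-\xi_*^2)/\sqrt2$, and add only the side channel $y=\sqrt\lambda\,\xi_-+z$. Let $g_N(\lambda)$ be the mean of $N^{-1}|\mathbb E[\xi_-\mid Y,y]|^2$. For Gaussian data, (E.1), the claim and monotonicity in the side information give
$$
\lim_{\lambda\to0}\limsup_{N\to\infty}g_N(\lambda)=0 .
$$

For either kind of data, $g_N$ is nondecreasing and equals twice the $\lambda$-derivative of the mean free energy per site. By the Lindeberg argument of Appendix A.1, the two free energies differ by $o(1)$. Integrating over $[\lambda,2\lambda]$ shows that the same limit holds for binary data.

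Finally, let $v$ be any estimator and put $\kappa=v\cdot\xi_-/N$. The statistic $\hat\kappa=v\cdot y/(N\sqrt\lambda)$ estimates $\kappa$ with vanishing mean square error. The estimator $\hat\kappa v$ then lowers the mean square error per site for $\xi_-$ by at least $\mathbb E\kappa^2-o(1)$. Hence $\mathbb E\kappa^2\le g_N(\lambda)+o(1)$ for every $\lambda>0$, and so $\kappa\to0$ in probability. ∎
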